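# The Approximation Threshold of $L_1/L_2$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how well the ratio of the $L_1$ and $L_2$ norms can be minimized in polynomial time subject to $m$ linear measurements. Linear programming comes within a factor $2m^{1/4}$ of the optimum. We prove that the factor $m^{1/4}/\log^6 m$ is unattainable, with or without a box constraint, unless the clique problem has a randomized fixed-parameter algorithm. Under the same hypothesis, matrices with a $\sqrt m$-sparse null vector cannot be distinguished from matrices for which both $L_1$ and $L_1/L_2$ recover all signals of sparsity nearly $m$. Under $\mathrm{FPT}\ne\mathrm{W[1]}$ alone, we exclude approximation factors that are subpolynomial in the signal length.

## 1. Introduction

Compressed sensing seeks a sparse vector $\mathbf x\in\mathbb R^n$ from measurements $A\mathbf x=\mathbf b$, where $A\in\mathbb R^{m\times n}$ and $\mathbf b\neq\mathbf 0$. The standard convex model is
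$$\min\|\mathbf x\|_1\quad\text{s.t.}\quad A\mathbf x=\mathbf b.\tag{1.1}$$
Rahimi, Wang, Dong, and Lou [15] studied the scale-invariant alternative
$$\operatorname{opt}(A,\mathbf b):=\inf\{R(\mathbf x): A\mathbf x=\mathbf b\},\qquad R(\mathbf x):=\frac{\|\mathbf x\|_1}{\|\mathbf x\|_2},\tag{1.2}$$
along with a variant that confines $\mathbf x$ to a box.

The same ratio governs recovery guarantees. Define
$$\rho(A):=\inf\{R(\mathbf v):\mathbf v\in\ker(A)\setminus\{\mathbf 0\}\}.$$
Every nonzero $s$-sparse signal is the unique solution of (1.1) if $\rho(A)>2\sqrt s$ [22], and of (1.2) if $\rho(A)>3\sqrt s$ [20, Theorem 4.1]. When $m<n$ we always have $\rho(A)\le\sqrt{m+1}$, and random matrices attain this bound up to a logarithmic factor [8, 11]. In [15], a solver for (1.2) was used both to recover signals and to estimate $\rho(A)$. It often missed the global minimum in the recovery experiments, and the authors called for better algorithms.

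Several lower bounds are known. Tao, Zhang, and Zhao [17] proved that solving (1.2) exactly is strongly NP-hard. Bhattiprolu, Guruswami, Lee, and Ren [4] proved hardness of approximation for the sparsest vector in a real subspace and posed the analogous problem for ratios of norms. The closest work to ours is that of Bhattiprolu [3]. It excludes almost polynomial factors for minimizing $R$ over a subspace, assuming that NP has no randomized quasi-polynomial algorithms. These results do not identify the best achievable factor.

A related question is how much recovery can be certified. Exact verification of the null space property (NSP) is intractable [18]. The linear programming test of Juditsky and Nemirovski [9] stops at sparsity $O(\sqrt m)$ unless $A$ is nearly square. For the restricted isometry property, average-case hardness beyond $\sqrt m$ follows from planted subgraph or low-degree conjectures [6, 19].

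In this paper, we show that the best polynomial-time approximation factor for (1.2) is $m^{1/4}$, up to logarithms. The upper bound is elementary, and our contribution is the lower bound. It rests on the basic worst-case hypothesis of parameterized complexity, which differs from the hypothesis in [3].

The proof uses several earlier ideas.

- Consistency of local assignments is expressed by linear equations, as in [1].
- Triple intersections are used as in the low-degree test of Raz and Safra [16].
- Vertices are encoded by vectors over a finite field, as in Lin's work on parameterized clique [13]. See [23] for recent progress on that problem. We need no gap version of it.
- Collisions are controlled by the expansion of multiplicity codes [10] and the block argument of [2].

Section 2 states the main results, and Section 3 gives the approximation schemes. Section 4 constructs the hard instances. Section 5 applies them to verifiable recovery conditions, and Section 6 concludes. The central estimate is proved in the Appendix.

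## 2. Complexity of the $L_1/L_2$ model

Logarithms are natural unless a base is shown, and $C$ denotes absolute constants. Inputs to algorithms are rational.

### 2.1. Toy example

Let $\mathbf v$ consist of $k$ ones. Let $\mathbf v'$ consist of a single one and many tiny entries with sum $k-1$. Both vectors have $L_1/L_\infty$ ratio $k$, but $R(\mathbf v)=\sqrt k$ and $R(\mathbf v')\approx k$.

The $L_1/L_\infty$ ratio can be minimized over a subspace by linear programming. Its minimum $k$ places the minimum of $R$ between $\sqrt k$ and $k$, and the example shows that both ends occur. We will prove that efficient algorithms essentially cannot tell the two ends apart, even when there are only $k^2$ measurements.

### 2.2. Theoretical properties

The clique problem asks whether a graph $G$ with $N$ vertices has $\kappa$ pairwise adjacent vertices. An algorithm runs in *fixed-parameter time* if its running time is at most $\varphi(\kappa)N^{C}$, with $\varphi$ computable and $C$ independent of $\kappa$. We use two hypotheses.

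- **(H)** No deterministic algorithm solves the clique problem in fixed-parameter time. This is equivalent to $\mathrm{FPT}\neq\mathrm{W[1]}$ [7].
- **(RH)** No bounded-error randomized algorithm does so.

**Theorem 2.1.** *There is a randomized fixed-parameter algorithm that maps $(G,\kappa)$ to an integer $m\times n$ matrix $A$, with $m<n$, such that the following hold.*

1. *If $G$ has a $\kappa$-clique, then $\ker(A)$ contains a $0/1$ vector with exactly $\sqrt m$ ones. In particular, $\rho(A)\le m^{1/4}$.*
2. *Otherwise, $\rho(A)\ge\sqrt m/\log^5m$ with probability at least $9/10$.*

*The number $m$ can be required to exceed any given constant.*

We say that an algorithm *achieves the factor* $\gamma$ if, on every feasible instance, it returns a feasible point whose ratio is at most $\gamma$ times the infimum.

**Theorem 2.2.**

1. *A polynomial-time algorithm for (1.2) returns a feasible $\mathbf x$ with $R(\mathbf x)\le2\min\{m^{1/4}\operatorname{opt},\operatorname{opt}^2\}$.*
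2. *Under (RH), no polynomial-time algorithm achieves the factor $m^{1/4}/\log^6m$ for all large $m$.*
3. *Under (H), no deterministic polynomial-time algorithm guarantees $R(\mathbf x)=O(\operatorname{opt}^{2-\varepsilon})$ for a fixed $\varepsilon\in(0,1)$. Nor does one achieve the factor $n^{1/g(n)}$, for any computable, nondecreasing, unbounded function $g\ge1$.*

*Parts 2 and 3 remain true if $\mathbf x$ is constrained to $[0,1]^n$ or to $[-1,1]^n$.*

Part 1 is proved in Section 3. The other statements are proved in Section 4.

## 3. Approximation schemes

Fix a feasible point $\mathbf x_0$ and let $V=\{\mathbf v:A\mathbf v\in\operatorname{span}(\mathbf b)\}$. This subspace has codimension at most $m-1$. Put
$$\rho_p=\min_{\mathbf v\in V\setminus\{\mathbf 0\}}\frac{\|\mathbf v\|_1}{\|\mathbf v\|_p},\qquad p\in\{2,\infty\}.$$
Clearly $\rho_2\le\operatorname{opt}$.

Every nonzero $\mathbf v\in V$ yields a feasible point of ratio at most $2R(\mathbf v)$. If $A\mathbf v\ne\mathbf 0$, rescale $\mathbf v$. Otherwise, as in [15, Proposition 1], take $\mathbf x_0+t\mathbf v$ with $t\ge3\|\mathbf x_0\|_1/\|\mathbf v\|_\infty$. It therefore suffices to work in $V$.

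### 3.1. The $L_1/L_2$ minimization via linear programming

The following programs are standard; see [5, 9]. For each $i$ for which it is feasible, compute a basic optimal solution of
$$\min\|\mathbf v\|_1\quad\text{s.t.}\quad\mathbf v\in V,\ v_i=1,$$
and keep the solution $\mathbf v$ of smallest $L_1$ norm.

Then $R(\mathbf v)\le\|\mathbf v\|_1=\rho_\infty$. The inequality $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$ gives $\rho_\infty\le\rho_2^2$. A basic solution has at most $m$ nonzero entries, so also $R(\mathbf v)\le\sqrt m$. Hence
$$R(\mathbf v)\le\rho_2^2\qquad\text{and}\qquad R(\mathbf v)\le m^{1/4}\sqrt{\rho_\infty}\le m^{1/4}\rho_2.\tag{3.1}$$
This proves Theorem 2.2(1).

### 3.2. Trading time for accuracy

**Proposition 3.1.** *For $T\ge1$, the factor $\max\{4,\,2m^{1/4}/\sqrt T\}$ can be achieved by solving $n^{O(T^2\log n)}$ linear programs.*

*Proof.* If $\rho_\infty\le\rho_2^2/T$, then (3.1) suffices. Assume the opposite. By linear programming duality, we can compute a matrix $M$ with $|M_{ij}|\le1/\rho_\infty$ and $M\mathbf v=\mathbf v$ for all $\mathbf v\in V$.

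Let $\mathbf w\in V$ satisfy $\|\mathbf w\|_1=1$ and $\|\mathbf w\|_2=1/\rho_2$. Following Maurey [14], average $t$ independent vectors $\operatorname{sign}(w_j)M\mathbf e_j$, where $j$ is drawn with probability $|w_j|$. The average $\mathbf y$ has mean $\mathbf w$. Set $\delta=\|\mathbf w\|_2^2/4$, so that $\delta\rho_\infty>1/(4T)$. By Hoeffding's inequality, $\|\mathbf y-\mathbf w\|_\infty\le\delta$ has positive probability once $t>32T^2\log(2n)$.

For such a $\mathbf y$, let $\mathbf v$ maximize $\langle\mathbf y,\mathbf v\rangle$ over the unit $L_1$ ball of $V$. Then
$$\langle\mathbf w,\mathbf v\rangle\ge\langle\mathbf y,\mathbf v\rangle-\delta\ge\langle\mathbf y,\mathbf w\rangle-\delta\ge\tfrac12\|\mathbf w\|_2^2,$$
so $R(\mathbf v)\le2\rho_2$. We try all $(2n)^t$ possible averages, together with the vector of Section 3.1, and keep the best result. ∎

**Remark 1.** By Proposition 3.1, the factor in Theorem 2.2(2) can be achieved for (1.2) in quasi-polynomial time. Achieving it is therefore not NP-hard, unless all of NP has quasi-polynomial algorithms. This is why we use a hypothesis other than $\mathrm P\neq\mathrm{NP}$.

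## 4. Hard instances

We may assume that $\kappa\ge2$ and that $G$ is a simple graph with at least one edge. Given an integer $r\ge1$ and a prime $q$, set
$$d=2\kappa,\quad D=dr,\quad P=\binom\kappa2,\quad k=qP,\quad H=\big\lceil(2q^2)^{1/r}\big\rceil,\quad\Lambda=24\kappa^4r^4H.$$
We require
$$q\ge16\Lambda,\qquad q^{\kappa^2r^3/2}\ge N.\tag{4.1}$$

### 4.1. A sparse matrix from trilinear forms

**Forms.** Let $X=\mathbb F_q^D$. A *form* is a symmetric trilinear map $F:X^3\to\mathbb F_q$, or equivalently a symmetric array $(F_{l_1l_2l_3})$. Partition the $D$ coordinates into sets $I_1,\dots,I_\kappa$ of size $r$ and a set $I_0$ of size $\kappa r$. Let $X_i$ be the coordinate subspace of $I_i$.

For $1\le i\le\kappa$, consider the entries with $l_1\in I_i$, $l_2,l_3\in I_0$, and $l_2\le l_3$. There are at least $\kappa^2r^3/2$ of them. Read them as an integer in base $q$ and reduce modulo $N$. This defines a vertex $\nu_i(F)$ of $G$. Different values of $i$ use independent entries, so by (4.1) every $\kappa$-tuple of vertices arises from some form.

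A *type* is a pair $c=\{i,j\}\subset\{1,\dots,\kappa\}$. A form *satisfies* $c$ if $\nu_i(F)$ and $\nu_j(F)$ are adjacent. Thus $G$ has a $\kappa$-clique exactly when some form satisfies all $P$ types.

**Subspaces.** Let $\gamma(Y)=(1,Y,\dots,Y^{D-1})$. For $y\in\mathbb F_q$, define
$$U_y=\operatorname{span}\{\gamma(y),\gamma'(y),\dots,\gamma^{(r-1)}(y)\}.$$
If a nonzero linear functional $\lambda$ vanishes on $U_y$, then the nonzero polynomial $\lambda(\gamma(Y))$ has a root of multiplicity at least $r$ at $y$. Its degree is less than $dr$. Consequently,
$$\text{a nonzero functional on }X\text{ vanishes on fewer than }d\text{ of the spaces }U_y.\tag{4.2}$$
In particular, the spaces $U_y$ for any $d$ distinct points $y$ span $X$.

**Columns.** The columns are grouped into $k$ *blocks* $\omega=(y,c)$, one for each point $y\in\mathbb F_q$ and each type $c=\{i,j\}$. Put
$$W_\omega=U_y+X_i+X_j.$$
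The columns of block $\omega$ are the pairs $(\omega,\sigma)$, where $\sigma$ is the restriction to $W_\omega\times X\times X$ of a form satisfying $c$.

A form *passes through* $(\omega,\sigma)$ if its restriction equals $\sigma$. The restriction determines $\nu_i$ and $\nu_j$, so every such form satisfies $c$.

**Rows.** Order the blocks. For each pair $\omega<\omega'$ and each trilinear map $\tau:W_\omega\times W_{\omega'}\times X\to\mathbb F_q$, the matrix $B$ has one row. Its entries are:

- $+1$ at the columns $(\omega,\sigma)$ with $\sigma(u,u',z)=\tau(u,u',z)$ on the domain of $\tau$;
- $-1$ at the columns $(\omega',\sigma')$ with $\sigma'(u',u,z)=\tau(u,u',z)$ on that domain;
- $0$ elsewhere.

Every column of $B$ has exactly $k-1$ nonzero entries.

**Size.** Since $\dim W_\omega\le3r$ and $k<q^2$, the matrix $B$ has at most $q^{13\kappa^2r^3}$ rows and columns. The restrictions of all forms to $W_\omega\times X\times X$ make up a vector space, which we can enumerate from a basis. Hence $B$ is computable in time polynomial in $q^{\kappa^2r^3}$.

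The entries $F_{lll'}$ with $l\in I_i$ and $l'\in I_0$ are unconstrained, so each block has at least $q^2$ columns. The number $n$ of columns therefore satisfies
$$k^2<n\le q^{13\kappa^2r^3}.\tag{4.3}$$

**Theorem 4.1.** *Assume (4.1). If $G$ has a $\kappa$-clique, then $\ker(B)$ contains a $0/1$ vector with $k$ ones. Otherwise, every $\mathbf w\in\mathbb R^n$ satisfies*
$$\|\mathbf w\|_2\le\sqrt{2\log q}\left(\frac{24\Lambda}{q}\|\mathbf w\|_1+\frac3{\sqrt q}\|B\mathbf w\|_2\right).\tag{4.4}$$

The proof is in the Appendix.

### 4.2. Reducing the number of measurements

Inequality (4.4) also controls vectors outside $\ker(B)$, which allows us to compress the rows. We use the matrix deviation inequality [12]. If $\Phi$ has $m$ rows and independent uniform $\pm1$ entries, and $\mathbf g$ is a standard Gaussian vector, then every bounded set $\mathcal K$ satisfies
$$\mathbb E\sup_{\mathbf z\in\mathcal K}\Big|\|\Phi\mathbf z\|_2-\sqrt m\,\|\mathbf z\|_2\Big|\le C\,\mathbb E\sup_{\mathbf z\in\mathcal K}|\langle\mathbf g,\mathbf z\rangle|.\tag{4.5}$$

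*Proof of Theorem 2.1.* Let $t_0(\kappa)\ge3$ be a sufficiently large computable function. Choose
$$t=\max\big\{t_0(\kappa),\ \lceil(\kappa^{-2}\log_2N)^{1/4}\rceil\big\},\qquad r=3t,\qquad q\text{ prime},\ 2^t<q\le2^{t+1}.\tag{4.6}$$
Then $H=2$ and (4.1) holds. Moreover,
$$\kappa^2r^3\log q=O(\kappa^2t^4)=O\big(\log N+\kappa^2t_0(\kappa)^4\big),$$
so $B$ is built in fixed-parameter time.

Set $m=k^2$ and $A=\Phi B$. By (4.3) we have $m<n$. Since $\ker(B)\subset\ker(A)$, part 1 follows from Theorem 4.1.

Suppose now that $G$ has no $\kappa$-clique. Apply (4.5) to $\mathcal K=\{B\mathbf w:\|\mathbf w\|_1\le1\}$. This set is the convex hull of $2n$ points of norm at most $\sqrt k$, so the right-hand side is at most $C\sqrt{k\log n}$. By Markov's inequality, with probability at least $9/10$,
$$\|B\mathbf w\|_2\le C\sqrt{\frac{k\log n}{m}}\,\|\mathbf w\|_1\le C\sqrt{\frac{\log n}{q}}\,\|\mathbf w\|_1\qquad\text{for all }\mathbf w\in\ker(A).$$
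By (4.3) and $\log q\le r$, we have $\sqrt{\log n}\le4\kappa r^2\le\Lambda$. Substituting into (4.4) gives
$$\rho(A)\ge\frac{q}{C\Lambda\sqrt{\log q}}\ge\frac{k}{C\kappa^6t^{9/2}}\ge\frac k{t^5}\ge\frac{\sqrt m}{\log^5m},\tag{4.7}$$
provided that $t_0(\kappa)$ is large enough. Increasing $t_0$ also makes $m$ exceed any given constant. ∎

### 4.3. Affine and box constraints

*Proof of Theorem 2.2(2) and (3).* As in [15, Section 5], append a row of ones and consider
$$A\mathbf x=\mathbf 0,\qquad\textstyle\sum_ix_i=1,\tag{4.8}$$
with or without the box.

If $G$ has a $\kappa$-clique, the $0/1$ null vector divided by $k$ is feasible and has ratio $\sqrt k$. So we first test feasibility by linear programming, and report that there is no clique if the test fails. In all cases, every feasible point has ratio at least $\rho(A)$.

For part 2, take $A$ from Theorem 2.1. When there is a clique, the assumed algorithm returns a point of ratio at most
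$$m^{1/4}\cdot\frac{(m+1)^{1/4}}{\log^6(m+1)}<\frac{\sqrt m}{2\log^5m}$$
for large $m$. When there is none, all feasible points have ratio at least $\sqrt m/\log^5m$ with probability at least $9/10$. This decides the clique problem and contradicts (RH).

For part 3, use the deterministic matrix $B$ in (4.8). With the parameters (4.6), a clique gives $\operatorname{opt}\le\sqrt k$. Without a clique, (4.4) gives $\rho(B)\ge k/t^5$ as in (4.7), and $t\le\log_2k$. A guarantee of $O(\operatorname{opt}^{2-\varepsilon})$ separates these cases for large $t_0$, contradicting (H).

For the factor $n^{1/g(n)}$, take $r=8$ and a prime $q\in(Q,2Q]$, where $Q=\max\{q_0(\kappa),\lceil N^{1/\kappa^2}\rceil\}$. Then $\Lambda=O(\kappa^4q^{1/4})$, and (4.1) holds if $q_0(\kappa)$ is large. The construction takes time $q^{O(\kappa^2)}$, which is fixed-parameter time. Without a clique, (4.4) gives
$$\rho(B)\ge\frac{q^{3/4}}{C\kappa^4\sqrt{\log q}}>2q^{1/5}\sqrt k.$$
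By (4.3), $q\le n\le q^{C\kappa^2}$, so $n^{1/g(n)}\le q^{C\kappa^2/g(q)}\le q^{1/5}$. Both estimates hold for a sufficiently large computable $q_0(\kappa)$. The assumed algorithm would again separate the two cases. ∎

## 5. Verifiable recovery conditions

A *verifiable condition* is a polynomial-time computable integer $s(A)$ such that distinct $s(A)$-sparse vectors always have distinct images under $A$. Any efficient test that guarantees uniform recovery, by any decoder, has this form. Examples are the coherence bound and relaxations of the NSP.

**Corollary 5.1.** *Assume (RH). For every verifiable condition there are matrices, with arbitrarily large $m$, such that $s(A)<\sqrt m/2$, although both (1.1) and (1.2) recover every nonzero signal of sparsity less than $m/(9\log^{10}m)$.*

*Proof.* By the guarantees quoted in Section 1, the recovery statement holds whenever $\rho(A)\ge\sqrt m/\log^5m$. Suppose that all such matrices with large $m$ had $s(A)\ge\sqrt m/2$. A matrix with a nonzero $\sqrt m$-sparse null vector has $s(A)<\sqrt m/2$. Computing $s(A)$ would then distinguish the two cases of Theorem 2.1. ∎

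This is sharp up to logarithms. On the same matrices, the programs of Section 3.1 applied to $\ker(A)$ certify that $\|\mathbf v\|_\infty\le\|\mathbf v\|_1\log^5m/\sqrt m$ for every null vector. That implies the NSP of every order below $\sqrt m/(2\log^5m)$.

## 6. Conclusions and future works

Under (RH), the approximation exponent of $L_1/L_2$ minimization in the number of measurements is exactly $1/4$. In the worst case, no efficient solver improves on $n$ linear programs by more than logarithmic factors, and a box constraint does not remove the obstruction.

Three questions remain open here.

1. The optimal exponent uses a randomized reduction, and we have not derandomized it.
2. In Theorem 2.1, $n$ exceeds every fixed power of $m$. In terms of $n$ we exclude subpolynomial factors but do not determine the exponent.
3. Remark 1 does not prevent the smaller factor $m^{1/4-\varepsilon}$ from being NP-hard, and our method does not decide this.

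## Appendix: proof of Theorem 4.1

Two columns $(\omega,\sigma)$ and $(\omega',\sigma')$, possibly in the same block, are *consistent* if
$$\sigma(u,u',z)=\sigma'(u',u,z)\qquad\text{for all }u\in W_\omega,\ u'\in W_{\omega'},\ z\in X.$$
Every column is consistent with itself. Two distinct columns $(\omega,\sigma)$ and $(\omega,\tilde\sigma)$ of one block *collide at* $\omega'\ne\omega$ if $\sigma=\tilde\sigma$ on $W_\omega\times W_{\omega'}\times X$.

Let $\alpha$ be a column and $\omega$ a block not containing it. Among the rows that join $\omega$ to the block of $\alpha$, exactly one is nonzero at $\alpha$. Write $e(\alpha,\omega)$ for the corresponding entry of $B\mathbf w$. By the definition of that row,
$$|w_\alpha|\le\sum_{\tilde\alpha\text{ collides with }\alpha\text{ at }\omega}|w_{\tilde\alpha}|+\sum_{\beta\in\omega\text{ consistent with }\alpha}|w_\beta|+|e(\alpha,\omega)|.\tag{A.1}$$

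We will sum (A.1) over many pairs $(\alpha,\omega)$ for which $|w_\alpha|$ is large. Lemmas A.1 and A.2 control the first sum, and Lemma A.3 controls the second.

The *jet* of a polynomial $p$ at $y$ is $(p(y),p'(y),\dots,p^{(r-1)}(y))$. The next lemma is a version of the expansion theorem of Kalev and Ta-Shma [10]. Its short proof follows the polynomial method used for tangencies of curves [21].

**Lemma A.1.** *Let $E,H\le q$. Let $T$ be a set of polynomials over $\mathbb F_q$ of degree less than $E$, with $2|T|\le H^r$. There are at most $4rHE|T|$ pairs $(p,y)\in T\times\mathbb F_q$ such that $p$ shares its jet at $y$ with another member of $T$.*

*Proof.* Assume that $T$ is nonempty. Consider polynomials $Q(Y,Z_0,\dots,Z_{r-1})$ of degree less than $rHE$ in $Y$ and less than $H$ in each $Z_i$. Write $Q[p]=Q(Y,p,p',\dots,p^{(r-1)})$.

The identity $Q[p]\equiv0$ imposes fewer than $2rHE$ linear conditions, and $Q$ has $rHE\cdot H^r\ge2rHE|T|$ coefficients. So some nonzero $Q$ satisfies $Q[p]\equiv0$ for all $p\in T$. Choose one of least total degree in the $Z_i$.

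Some $Z_i$ must occur in $Q$. Let $Z_j$ be the last one, and put $Q^*=\partial Q/\partial Z_j$. Since $H\le q$, we have $Q^*\ne0$. By minimality, $Q^*[p]\not\equiv0$ for some $p\in T$.

Suppose that $\tilde p\in T\setminus\{p\}$ has the same jet as $p$ at $y$. The order $\ell$ of $p-\tilde p$ at $y$ satisfies $r\le\ell<q$. Expanding the difference gives
$$0\equiv Q[p]-Q[\tilde p]=\sum_{i=0}^jh_i(Y)\,(p-\tilde p)^{(i)}(Y)$$
for polynomials $h_i$ with $h_j(y)=Q^*[p](y)$. The derivative $(p-\tilde p)^{(i)}$ has order exactly $\ell-i$ at $y$. The coefficient of $(Y-y)^{\ell-j}$ therefore shows that $Q^*[p](y)=0$. Hence $p$ shares its jet at fewer than $2rHE$ points.

Let $J_y$ be the number of distinct jets of $T$ at $y$. Removing $p$ decreases $\sum_y(|T|-J_y)$ by less than $2rHE$. By induction, this sum is at most $2rHE|T|$. At each $y$, at most $2(|T|-J_y)$ members share their jet, and the lemma follows. ∎

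**Lemma A.2.** *Let $T$ be a set of at most $q^2$ columns. There are at most $\Lambda|T|$ pairs $(\alpha,\omega')$ such that $\alpha\in T$ collides at $\omega'$ with another member of $T$.*

*Proof.* Collisions occur within a block, so we may assume that $T$ lies in one block $\omega$. Let $u$ and $z$ range over bases of $W_\omega$ and $X$. List the resulting polynomials $\sigma(u,\gamma(Y),z)$ as $p_0,p_1,\dots$, and set
$$p_\sigma=\sum_iY^{iD}p_i.$$
The map $\sigma\mapsto p_\sigma$ is injective, and $\deg p_\sigma<E:=3rD^2$.

If $\sigma$ and $\tilde\sigma$ collide at $(y,c)$, they agree on $W_\omega\times U_y\times X$. Then $(Y-y)^r$ divides each $p_i-\tilde p_i$, so $p_\sigma$ and $p_{\tilde\sigma}$ have the same jet at $y$.

By (4.1) we have $E,H\le q$, and $2|T|\le H^r$ by the choice of $H$. Each point $y$ belongs to $P$ blocks. Lemma A.1 therefore bounds the number of pairs by $4PrHE|T|\le\Lambda|T|$. ∎

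From now on, let $\Delta=dP$. Note that $\Delta\le\Lambda$.

**Lemma A.3.**

1. *Two distinct forms pass through fewer than $\Delta$ common columns.*
2. *If two columns are inconsistent, then fewer than $\Delta$ blocks contain a column consistent with both.*
3. *Let $\alpha_1,\dots,\alpha_d$ be pairwise consistent columns whose blocks have distinct points $y$. Then there is a form that passes through every column consistent with all the $\alpha_i$, including the $\alpha_i$ themselves.*

*Proof.* (1) For $F\ne F'$, choose $z,z'$ so that the functional $(F-F')(\cdot,z,z')$ is nonzero. It vanishes on $U_y$ whenever both forms pass through a common column of a block $(y,c)$. A form passes through at most one column of each block, so (4.2) gives the claim.

(2) Let the columns be $(\omega,\sigma)$ and $(\omega',\sigma')$. Choose $u\in W_\omega$ and $u'\in W_{\omega'}$ so that $\lambda(z)=\sigma(u,u',z)-\sigma'(u',u,z)$ is a nonzero functional. Suppose that $(\omega'',\tau)$ is consistent with both columns. All restrictions are symmetric in their last two arguments, so for $z\in W_{\omega''}$,
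$$\sigma(u,u',z)=\sigma(u,z,u')=\tau(z,u,u')=\tau(z,u',u)=\sigma'(u',z,u)=\sigma'(u',u,z).$$
Thus $\lambda$ vanishes on $W_{\omega''}$, and (4.2) applies.

(3) Write $\alpha_i=(\omega_i,\sigma_i)$. The spaces $W_{\omega_i}$ span $X$. If $(\omega,\tau)$ is consistent with all the $\alpha_i$, then
$$\sum_i\sigma_i(u_i,u,z)=\tau\Big(u,\sum_iu_i,z\Big)\qquad\text{for }u_i\in W_{\omega_i},\ u\in W_\omega,\ z\in X.\tag{A.2}$$
Apply (A.2) with $(\omega,\tau)=\alpha_j$ for each $j$. It shows that $\sum_iu_i=0$ implies $\sum_i\sigma_i(u_i,\cdot,\cdot)=0$. Hence
$$F\Big(\sum_iu_i,\cdot,\cdot\Big):=\sum_i\sigma_i(u_i,\cdot,\cdot)$$
defines a trilinear map that is symmetric in its last two arguments.

By (A.2) again, $F(x,u,z)=\sigma_j(u,x,z)=F(u,x,z)$ for $u\in W_{\omega_j}$. By linearity, $F(x,u,z)=F(u,x,z)$ for all $u\in X$, so $F$ is a form. Finally, (A.2) says that $F$ passes through $(\omega,\tau)$. ∎

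We can now prove the theorem.

*Proof of Theorem 4.1.* Suppose first that $G$ has a $\kappa$-clique, and take a form satisfying all types. It passes through one column in each block. These $k$ columns are pairwise consistent, so their indicator vector lies in $\ker(B)$.

Suppose from now on that there is no $\kappa$-clique. Let $\theta_1\ge\theta_2\ge\cdots$ be the magnitudes of the entries of $\mathbf w$, and set
$$s_0=\Big\lfloor\Big(\frac q{8\Delta}\Big)^2\Big\rfloor,\qquad Z=\frac{24\Lambda}q\|\mathbf w\|_1+\frac3{\sqrt q}\|B\mathbf w\|_2.$$
We claim that
$$\theta_s\le Z/\sqrt s\qquad\text{for }1\le s\le\min\{s_0,n\}.\tag{A.3}$$
Fix such an $s$, and let $S$ index the $s$ largest magnitudes.

**Step 1: most pairs are good.** Call a pair $(\alpha,\omega)$ with $\alpha\in S$ *good* if:

- (a) $\alpha$ is not in the block $\omega$;
- (b) $\alpha$ collides at $\omega$ with no member of $S$;
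- (c) there are at most $\sqrt s$ columns $\alpha'\in S$ such that $\alpha$ and $\alpha'$ are inconsistent but some column of $\omega$ is consistent with both.

Condition (a) fails for $s$ pairs. Condition (b) fails for at most $\Lambda s$ pairs, by Lemma A.2. For fixed $\alpha$, Lemma A.3(2) shows that the counts in (c) sum over $\omega$ to at most $\Delta s$. Hence (c) fails for at most $\Delta\sqrt s$ blocks. By (4.1) and $s\le s_0$, the number of pairs that are not good is at most
$$(1+\Lambda+\Delta\sqrt s)\,s\le sq/4.\tag{A.4}$$

**Step 2: many consistent columns determine a form.** Call a form *popular* if it passes through at least $2\Delta\sqrt s$ members of $S$. For a column $\beta$ in block $\omega$, let
$$M(\beta)=\{\alpha\in S:(\alpha,\omega)\text{ is good and }\alpha\text{ is consistent with }\beta\}.$$
We show that if $|M(\beta)|\ge4\Delta\sqrt s$, then for each $\alpha\in M(\beta)$ some popular form passes through both $\alpha$ and $\beta$.

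Two members of $M(\beta)$ in the same block would collide at $\omega$, which (b) excludes. So at most $P$ members have any given point $y$. By (c), each member is inconsistent with at most $\sqrt s$ others.

Choose $\alpha_1=\alpha,\alpha_2,\dots,\alpha_d$ from $M(\beta)$ in turn. After each choice, discard the members that have the same point as the chosen column or are inconsistent with it. In total we discard at most $d(P+\sqrt s)\le2\Delta\sqrt s$ members. So all $d$ choices can be made, and at least $2\Delta\sqrt s$ members remain.

The remaining members and $\beta$ are consistent with all the $\alpha_i$. Lemma A.3(3) gives the required form.

**Step 3: popular forms are nearly disjoint.** Suppose that there are $\ell=\lceil\sqrt s/\Delta\rceil$ distinct popular forms. By Lemma A.3(1), the number of members of $S$ through which they pass is at least
$$2\ell\Delta\sqrt s-\tfrac12\ell(\ell-1)\Delta\ge\tfrac32\ell\Delta\sqrt s>s,$$
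which is impossible. So there are fewer than $\sqrt s/\Delta$ popular forms. By Lemma A.3(1) again, at most $\frac12(\sqrt s/\Delta)^2\Delta\le s/2$ members of $S$ lie on two or more of them.

Let $S'$ be the set of the other members of $S$, so that $|S'|\ge s/2$. Since $G$ has no $\kappa$-clique, every form fails some type. For each $\alpha\in S'$ we can therefore fix a type $c(\alpha)$ that no popular form through $\alpha$ satisfies.

Let $\Pi$ be the set of good pairs $(\alpha,(y,c(\alpha)))$ with $\alpha\in S'$ and $y\in\mathbb F_q$. By (A.4),
$$|\Pi|\ge sq/4.$$

**Step 4: summing (A.1) over $\Pi$.** We bound the three terms separately.

For the first term, (b) shows that only columns $\tilde\alpha\notin S$ occur. Each pair $(\tilde\alpha,\omega)$ occurs at most once, because two members of $S$ that collide with $\tilde\alpha$ at $\omega$ would collide with each other.

Put $T_0=S$, and split the other columns into consecutive groups $T_1,T_2,\dots$ of size $s$ in decreasing order of magnitude. The last group may be smaller. Lemma A.2, applied to $S\cup T_i$, shows that at most $2\Lambda s$ occurring pairs have $\tilde\alpha\in T_i$. Each of them has $|w_{\tilde\alpha}|\le\|\mathbf w_{T_{i-1}}\|_1/s$. So the first term contributes at most $2\Lambda\|\mathbf w\|_1$.

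For the second term, a column $\beta$ occurs at most $|M(\beta)|$ times. Suppose that it occurs for $(\alpha,\omega)\in\Pi$. Then $\alpha\in M(\beta)$, and every form through $\beta$ satisfies $c(\alpha)$. Hence no popular form passes through both $\alpha$ and $\beta$, and Step 2 gives $|M(\beta)|<4\Delta\sqrt s$. So the second term contributes at most $4\Delta\sqrt s\,\|\mathbf w\|_1$.

For the third term, (b) shows that each row of $B$ corresponds to at most two pairs in $\Pi$, one from each of its two blocks. By the Cauchy–Schwarz inequality, this term contributes at most $\sqrt{2|\Pi|}\,\|B\mathbf w\|_2$.

Since $|w_\alpha|\ge\theta_s$ on $S$, we obtain
$$\theta_s\le\frac{2\Lambda+4\Delta\sqrt s}{|\Pi|}\|\mathbf w\|_1+\sqrt{\frac2{|\Pi|}}\,\|B\mathbf w\|_2\le\frac{24\Lambda}{q\sqrt s}\|\mathbf w\|_1+\frac3{\sqrt{qs}}\|B\mathbf w\|_2.$$
This is (A.3).

**Step 5: summing over $s$.** The entries beyond the first $s_0$ satisfy
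$$\sum_{s>s_0}\theta_s^2\le\frac{\|\mathbf w\|_1^2}{s_0+1}\le\Big(\frac{8\Delta}q\Big)^2\|\mathbf w\|_1^2\le Z^2.$$
Together with (A.3) and $1\le s_0\le q^2/64$, this gives
$$\|\mathbf w\|_2^2\le(2+\log s_0)Z^2\le2Z^2\log q,$$
which is (4.4). ∎
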